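# A Randomized Approximation Scheme for Single-Level Fat Trees and Node-Connectivity Terminal Backup with Bounded Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Protecting one level of a fat tree against several link and node failures is an instance of NODE-CONNECTIVITY TERMINAL BACKUP (NTB): find a cheapest subgraph in which each terminal has a prescribed number of disjoint paths to the other terminals. The problem is polynomial-time solvable when each terminal needs one path. For larger requirements, the best published approximation ratio is 4/3.**

**We remove this constant-factor loss for every fixed bound $k$ on the requirements. For integer weights at most $W$, we give a randomized algorithm that finds an optimal solution in time $n^{O(k)}W^{O(1)}$. It yields a randomized fully polynomial-time approximation scheme for every fixed $k$. The main tool is a structural theorem that holds for all requirements: two adjacent vertices of the relevant polyhedron have almost the same endpoints and branching nodes. This reduces the problem to Pfaffian computations in which only one path has to be guessed.**

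**Keywords:** Access networks, Terminal backup, Node connectivity, Approximation schemes, Algebraic algorithms.

## I. INTRODUCTION

Ngo, Nguyen and Xu [1] showed that a fat tree survives a single link failure exactly when every non-root terminal has an *arm* to a terminal of the same or a lower level. An arm is a path between two terminals with no internal terminal. They proved that buying such arms is APX-hard, using only two levels below the root. With one level, the problem is the terminal backup problem [2], which is polynomial-time solvable [3]. We ask whether a single level remains tractable when the backup links and the Steiner nodes may also fail.

In the NODE-CONNECTIVITY TERMINAL BACKUP problem (NTB), we are given a multigraph $G=(T\cup S,E)$ with terminals $T$ and Steiner nodes $S$. There are edge weights $w:E\to\mathbb Z_{\ge0}$, requirements $r:T\to\mathbb Z_{\ge0}$, and node capacities $b:S\to\mathbb Z_{>0}$. A set $A\subseteq E$ is *feasible* if, for every terminal $t$, it contains $r(t)$ arms starting at $t$ such that

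(i) these arms are edge-disjoint, and

(ii) each Steiner node $v$ lies on at most $b(v)$ of them.

Arms of different terminals may overlap freely. The objective is to find a feasible set of minimum weight. If $b\equiv1$ and $r(t)=k$, then $t$ keeps an arm after any $k-1$ backup links or Steiner nodes fail. Edge capacities are represented by parallel edges.

Let $n=|T|+|S|+|E|$, and let $W\ge2$ bound the weights. Throughout, $k\ge1$ is a number such that $r(t)\le k$ for all but at most two terminals. We assume that $E$ is feasible, which can be tested with maximum flows.

Bernáth, Kobayashi and Matsuoka [4] solved the problem when neither edges nor nodes have capacities. Fukunaga [5] introduced NTB and gave a $4/3$-approximation algorithm, for which Hirai and Ikeda [6] gave a combinatorial implementation. Both [5] and [6] leave the complexity of NTB open. We know of no published improvement on $4/3$, even for $r\equiv2$ and $b\equiv1$. We prove the following results.

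- An optimal solution can be found, with probability at least $1/2$, in time $n^{O(k)}W^{O(1)}$. Thus, for fixed $k$, NTB is not strongly NP-hard unless $\mathbf{NP}=\mathbf{RP}$.
- For fixed $k$, NTB has a randomized $(1+\epsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\epsilon$.
- For arbitrary requirements, a non-optimal solution in a certain normal form can be improved while changing its endpoints and branching degrees by at most two units in total.

These results do not place general NTB in $\mathbf P$. The algorithms are randomized, the exact one is pseudo-polynomial, and the exponent depends on $k$.

The third result is in the spirit of the local optimality theorems for simplex matching [3] and general factors [7], [8]. Those theorems concern degree constraints, which do not capture feasibility once a terminal needs two arms. Our proof instead examines two-dimensional faces of a $0/1$ polytope. The algebraic part builds on Pfaffians of path matrices [9], walk matrices [10], and the isolation technique [11].

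Section II puts solutions in normal form. Section III proves the structural theorem. Section IV presents the exact algorithm, and Section V derives the approximation scheme.

## II. A NORMAL FORM FOR SOLUTIONS

A *port graph* is a simple graph $H$ whose vertices are *ports* and *inner vertices*. Each port has a color and has degree at most one. An edge incident to a port is a *port edge*. A *packing* is an edge set, possibly empty, each of whose components has one of two forms.

- A *spider* is either a path between two ports of different colors, or a subdivided star whose three or more leaves are ports of distinct colors. In the second case, the center is a *hub* and the paths from it to the ports are its *legs*.
- A *stub* is a path from a port to an inner vertex, called its *tip*.

Let $Q$ be a set of ports and $Y$ a set of inner vertices. A *$(Q,Y)$-packing* is a packing that covers $Q$ and has all its tips in $Y$. Let $\mathrm{opt}(Q,Y)$ be the least weight of such a packing, and let $Q_t$ be the set of ports in $Q$ of color $t$. A set $X$ is *linked* to a set $X'$ if there are $|X|$ vertex-disjoint paths from $X$ to $X'$.

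We use Pym's linkage theorem [12]. Suppose that, in a digraph, disjoint paths join $X_1$ onto $Y_1$, and another family of disjoint paths joins $X_2$ onto $Y_2$. Then disjoint paths join some $X$ onto some $Y'$, where $X_1\subseteq X\subseteq X_1\cup X_2$ and $Y_2\subseteq Y'\subseteq Y_1\cup Y_2$.

**Proposition II.1.** *An edge set $A$ contains a $(Q,Y)$-packing if and only if, for each color $t$, the set $Q_t$ is linked in $A$ to the union of $Y$ and the ports of other colors.*

*Proof:* Necessity holds because ports of one color lie in different components of a packing.

For sufficiency, first let $Y=\emptyset$. Take a stub-free packing $F\subseteq A$ that covers as much of $Q$ as possible, and suppose it misses $p\in Q_t$. The *$t$-leg* of a spider with a port of color $t$ runs from that port to the hub, or to the other end if there is no hub. Let $D$ consist of all ports of other colors and all vertices of $F$ that are not non-final vertices of $t$-legs.

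Orient $A$ in both directions and delete the arcs leaving $D$. In this digraph, $p$ and the covered ports of $Q_t$ are together linked to $D$. Apply Pym's theorem to this linkage and the $t$-legs. The resulting paths start at ports of color $t$, including $p$ and all covered ports of $Q_t$. They reach the ends of all $t$-legs and at most one further vertex $y\in D$. Use them to replace the $t$-legs, and treat the extra path, if any, as follows.

- If $y$ is an uncovered port, the path is a new spider. (It cannot be a covered port, since the neighbor of that port would be in $D$.)
- If $y$ is interior to a leg of a hub, join the path to the part of that leg between $y$ and its port. Discard the rest of the leg.
- Otherwise, $y$ is a hub or lies on a spider without a hub. Its spider has no port of color $t$, so add the path as a leg.

The new packing covers more of $Q$, a contradiction.

For general $Y$, attach a port of a new color to each vertex of $Y$ and apply the case just proved. Delete legs leading to new ports, one at a time, as long as their spiders have hubs. Discard paths between two new ports. Removing the remaining new ports leaves stubs with tips in $Y$. ■

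**Proposition II.2.** *NTB reduces in polynomial time to finding a minimum-weight $(Q,\emptyset)$-packing in a port graph with weights at most $W$ and with $|Q_t|=r(t)$ for each color $t\in T$.*

*Proof:* Make $\min\{b(v),\deg(v)\}$ copies of each Steiner node $v$, and $\deg(t)$ copies of each terminal $t$. For each edge $e=uv$, create an edge $e_ue_v$ of weight $w(e)$. Join $e_u$ to all copies of $u$, and $e_v$ to all copies of $v$. Attach a port of color $t$ to each copy of $t$, and put $r(t)$ of these ports in $Q$. All edges other than the $e_ue_v$ have weight zero.

The arms of $t$ in a feasible solution lift to disjoint paths from $Q_t$ to ports of other colors, by using different copies. Conversely, such paths project to edge-disjoint trails from $t$ to other terminals. A trail through a Steiner node $v$ uses a copy of $v$, so there are at most $b(v)$ such trails. Each trail contains an arm starting at $t$. Now apply Proposition II.1. ■

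## III. THE STRUCTURE OF ADJACENT PACKINGS

The induction in this section needs a third kind of vertex. An *outlet* has a color and arbitrary degree. A packing may now also contain *drains*, which are paths from a port to an outlet of the *same* color. Outlets occur in packings only as ends of drains.

Represent a packing $F$ by the $0/1$ vector $\chi(F)$ that indicates its edges and its tips. A linear objective on these vectors is *admissible* if it is positive on all tip coordinates and all non-port edges. Port edges may have arbitrary real costs. Two packings are *adjacent* if they are the only minimizers of some admissible objective.

The *signature* of $F$ is given by

$$
\sigma_v(F)=\begin{cases}\deg_F(v)-2&\text{if $v$ is inner and }\deg_F(v)>0,\\ \deg_F(v)&\text{otherwise.}\end{cases}
$$

Thus tips have signature $-1$ and hubs have positive signature. Put $d(F,F')=\|\sigma(F)-\sigma(F')\|_1$. This number is even, because $\sigma_v(F)\equiv\deg_F(v)\pmod 2$. A vertex at which the signatures differ is called a *difference*.

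**Theorem III.1.** *If $F$ and $F'$ are adjacent, then $d(F,F')\le2$.*

### A. Properties of a Smallest Counterexample

Call an adjacent pair *long* if its distance is at least $4$. Suppose long pairs exist. Choose a graph $H$ containing one, with as few inner vertices as possible and then as few edges as possible. Discard isolated vertices.

Every long pair in $H$ has union $E(H)$, since we could otherwise restrict to the union. Also, $H$ is connected, since the only two minimizers of an objective differ in only one component. In what follows, $F,F'$ is any long pair in $H$.

We will *tilt* objectives. Start with an admissible objective minimized only by $F,F'$, and move it linearly while keeping $F,F'$ tied, until a third minimizer appears. Suppose the objective is still admissible at that moment. Its optimal face in the convex hull of all packings then contains a two-dimensional face through $F,F'$, which we call an *admissible polygon*.

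Admissibility is an open condition, so every side of this polygon is an adjacent pair. The polygon projects injectively onto some two coordinates, so it is a triangle or a parallelogram. Call $F,F'$ *firm* if it lies on no admissible parallelogram.

**Lemma III.2.** *A long pair is firm if neither packing has a vertex of degree at least $4$. It is also firm if some vertex has degree at least $4$ in one packing and is a tip of the other.*

*Proof:* Let $N,N'$ be the opposite side of an admissible parallelogram, with $\chi(N)-\chi(N')=\chi(F)-\chi(F')$. Since $F\cup F'=E(H)$, we have $N=F-K$ and $N'=F'-K$ for a nonempty $K\subseteq F\cap F'$. Hence $N,N'$ is not long.

Suppose a vertex $v$ contributes differently to $d(F,F')$ and to $d(N,N')$. Then $v$ is inner and, up to symmetry, $\deg_F(v)>\deg_{F'}(v)>0=\deg_{N'}(v)$. The vector equation at the tip coordinate of $v$ shows that $v$ is a tip of neither $N$ nor $F'$. Thus $\deg_{F'}(v)\ge2$ and $\deg_F(v)=\deg_N(v)+\deg_{F'}(v)\ge4$.

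Under the first hypothesis, the two distances are therefore equal. Under the second, the given vertex contributes at least $3$ to both. Either way, $N,N'$ is long, a contradiction. ■

A *common end* is a vertex of degree one in both $F$ and $F'$. Its *stem* is the maximal path from it that lies in $F\cap F'$ and whose non-final vertices have no other edges in $H$. The stem has length zero if $F$ and $F'$ use different edges at the common end.

**Lemma III.3.** *No stem ends at a vertex of degree one in one packing and degree two in the other. Moreover, neither packing contains the other.*

*Proof:* Suppose a stem $R$ ends at such a vertex $v$, and let $e$ be the other edge at $v$. Then $R$ is a stub of one packing. Delete $R-v$, and turn $v$ into a port with the color of that stub. Packings of the new graph correspond to packings of $H$ that contain $R$, and distances are preserved. Subtracting the tip cost of $v$ from the cost of the new port edge $e$ preserves the objective up to a constant. This gives a smaller counterexample.

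Now suppose $F'\subset F$, so that $H=F$ is a single component. By the first part, the stem of every port of $F'$ ends at a hub of $F$. If $F$ has no hub, then $F'$ is empty and $d(F,F')=2$. So let $F$ have $D\ge3$ legs, of which $F'$ contains $j$ in full. All ports of $F'$ lie on these $j$ legs.

If $j=0$, then $F'$ is empty. The $D$ packings obtained by deleting one leg from $F$ have vector sum $(D-1)\chi(F)+\chi(F')$, contradicting adjacency.

If $j\ge1$, then $D-j\ge2$. This is clear for $j=1$, and for $j\ge2$ it follows from $d(F,F')=2(D-j)$. Let $L$ be one of the other legs. Consider the packing $F-L$ and the packing formed by the $j$ legs together with $L$. Together they cost no more than $F$ and $F'$ together, again contradicting adjacency. ■

**Lemma III.4.** *If $F,F'$ is firm, then $d(F,F')=4$, and every stem ends at a hub of $F$ or $F'$.*

*Proof:* Take $e\in F-F'$ and $e'\in F'-F$, and raise their costs equally. The empty packing eventually becomes cheaper than $F$, so we obtain an admissible triangle $F,F',N$ in which $N$ avoids both edges. Neither $F\cup N$ nor $F'\cup N$ is $E(H)$. Hence

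$$4\le d(F,F')\le d(F,N)+d(N,F')\le4.$$

Equality also shows that $\sigma(N)$ agrees with $\sigma(F)$ wherever $\sigma(F')$ does.

Suppose the stem of a common end $z$ ends at a vertex $v$ that is a hub of neither packing. The stem is not all of $H$. By Lemma III.3, either $v=z$ or $v$ has degree two in both packings. In both cases exactly two edges leave the stem, one in $F-F'$ and one in $F'-F$. Choose these as $e,e'$.

The resulting $N$ has degree one at $z$ and uses no edge leaving the stem. It must therefore have a second vertex of degree one on the stem. But every other vertex of the stem has signature zero in $F$ and $F'$, hence also in $N$. This is a contradiction. ■

**Lemma III.5.** *Let $v$ be a hub of $F$ that is not a tip of $F'$. Then there is an admissible polygon through $F,F'$ whose other vertices all have a tip at $v$. If $v$ ends a stem $R$, these vertices can also be required to contain $R$.*

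*Proof:* Take an admissible objective minimized only by $F,F'$. If $R$ is given, greatly decrease the cost of its port edge and greatly increase the tip costs in its interior. All minimizers below will then contain $R$.

Perturb the edge costs, keeping $F,F'$ tied, so that no third packing ties with them when the tip cost of $v$ is set to zero. This is possible because three distinct $0/1$ edge vectors are never collinear. Now lower the tip cost of $v$ toward zero. If a new minimizer appears, we have the required polygon.

Otherwise, $F,F'$ are the only minimizers when this tip is free. If $F'$ touches $v$, then $v$ is its hub or lies on a spider without a hub. Indeed, if $v$ were interior to a stub, a drain or a leg, deleting the segment on the side away from the port would give a cheaper packing.

Replace $v$ by one outlet for each color. In each of $F,F'$, cut the spider at $v$ into paths from its ports, and end each path at the outlet of its own color. Let $H'$ be the union of the two resulting packings, with inherited costs.

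Identifying the new outlets maps the packings of $H'$ injectively to packings of $H$ of the same cost. The two cut packings are therefore adjacent in $H'$. The new outlets contribute at least $|\deg_F(v)-\deg_{F'}(v)|\ge|\sigma_v(F)-\sigma_v(F')|$ to their distance. So they form a long pair in a graph with fewer inner vertices, a contradiction. ■

We also note the following. If $v$ is a tip of a packing $N$, but of neither $F$ nor $F'$, then

$$d(F,N)+d(F',N)\ge d(F,F')+2\ge6.\tag{1}$$

**Lemma III.6.** *Every long pair is firm, and in no long pair is a hub of one packing a tip of the other.*

*Proof:* First consider a firm pair in which $v$ is a hub of $F$ of degree $D$ and a tip of $F'$. Take a leg at $v$. If $F'$ does not cover its port, that port is a difference. Otherwise, by Lemma III.4, the stem of the port ends either at $v$ or at an interior vertex of the leg that is a hub of $F'$. The latter vertex is a difference. The former case occurs for at most one leg, since $\deg_{F'}(v)=1$. Counting $v$ as well,

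$$4=d(F,F')\ge(D-1)+(D-1).$$

Thus $D=3$ and equality holds. We record the consequence:

$(\ast)$ *One leg at $v$ is a stem and is a stub of $F'$. Each of the other two legs contains exactly one difference besides $v$. There are no further differences.*

Suppose some long pair has a hub $v$ of degree at least $4$. If $v$ is not a tip of the other packing, Lemma III.5 gives an adjacent packing in which it is. This new pair is also long. By Lemma III.2 it is firm, contradicting $D=3$. So all degrees in long pairs are at most $3$, and all long pairs are firm.

It remains to exclude $(\ast)$. Suppose one of its two additional differences is a hub $u$ of $F'$, at the end of a stem. Lemma III.5 gives a triangle $F,F',N$ in which $N$ has a tip at $u$ and uses only the stem edge there. Then $F\cup N$ misses an edge at $u$, so $d(F,N)\le2$. By (1), the pair $F',N$ is long.

Applying $(\ast)$ to $F',N$ at $u$, all their differences lie in the spider of $F'$ centered at $u$. However, $F$ and $N$ already differ at $u$, so $\sigma_v(N)\ge\sigma_v(F)-1=0$. Hence $v$ is a difference of $F',N$. It lies in a stub of $F'$, a contradiction.

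The two additional differences are therefore ports not covered by $F'$. Suppose $F'$ has a component $K$ other than the stub at $v$. It contains no difference, so all its leaves are common ends. By Lemma III.4, their stems end at a hub of $K$, which has the same degree in $F$. Then $K$ is a component of $H$, contradicting connectivity. So $F'$ is just the stub at $v$, and $F'\subset F$ contradicts Lemma III.3. ■

### B. Completing the Proof

*Proof of Theorem III.1:* Choose a long pair $F,F'$ with the fewest hubs in total. Suppose $v$ is a hub of $F$. Lemmas III.5 and III.6 give a triangle $F,F',N$ in which $v$ is a tip of $N$. By Lemma III.6, $d(F,N)\le2$, so their signatures agree away from $v$. By (1), $F',N$ is a long pair with fewer hubs. Hence neither $F$ nor $F'$ has a hub.

By Lemma III.4 there are no common ends. Every component is then a path whose two ends are differences. Since $d(F,F')=4$ and neither packing is empty, each is a single path. The two paths meet at an inner vertex $x$.

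Let $F$ run from a port $a$ to a vertex $\alpha$, and let $F'$ run from a port $a'$ to a vertex $\alpha'$. Choose $a,a'$ of the same color if possible. Consider two cases.

**Case 1:** $a,a'$ have the same color, or neither $\alpha$ nor $\alpha'$ is an outlet. Exchange the tails at $x$ and shorten the resulting walks to paths. The $a$–$\alpha'$ path and the $a'$–$\alpha$ path are each a packing.

**Case 2:** No color occurs in both paths and, say, $\alpha$ is an outlet. Take $x$ to be the first vertex of $F$ on $F'$. If $\alpha'$ is a port, add the $a$–$x$ segment to $F'$ as a third leg. Otherwise, join that segment to the $x$–$a'$ segment of $F'$. Take the empty packing as the second packing.

In both cases, the two new packings together use the same port edges as $F,F'$. They use no edge or tip more often, and the first is different from $F$ and $F'$. This contradicts adjacency. ■

Outlets are not needed from now on.

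**Corollary III.7.** *Let $g$ be an objective that is positive on non-port edges and non-negative on tips. If a packing $F$ does not minimize $g$, then some packing $N$ has $g(N)<g(F)$ and $d(F,N)\le2$.*

*Proof:* Let $g_0$ be $1$ on the non-port edges and tips of $F$, very negative on its port edges, and very positive elsewhere. Then $F$ is the unique minimizer of $g_0$. Decrease $\lambda$ from infinity until $g+\lambda g_0$ has another minimizer. This happens at some $\lambda>0$, where the objective is admissible. A neighbor $N$ of $F$ in the optimal face is adjacent to $F$, so $d(F,N)\le2$. Since $g_0(N)>g_0(F)$, the tie implies $g(N)<g(F)$. ■

## IV. AN EXACT ALGORITHM

The algorithm adds the required ports one at a time. In each step it permits tips at the hubs of the current solution. This can lower the optimum, but we show that the *increase* in the optimum can still be recovered.

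### A. Adding One Port

Call a $(Q,Y)$-packing *simple* if it has at most one hub outside $Y$.

**Lemma IV.1.** *Let the edge weights $c$ be positive. Let $F$ be an optimal $(Q,\emptyset)$-packing with hub set $Z$, and let $p$ be a port not covered by $F$ with $\mathrm{opt}(Q+p,\emptyset)<\infty$. Put $\mathcal Y=\{Z\}\cup\{Z-u:u\in Z\}$. Then*

$$\mathrm{opt}(Q+p,\emptyset)-\mathrm{opt}(Q,\emptyset)=\min_{Y\in\mathcal Y}\big(\mathrm{opt}(Q+p,Y)-\mathrm{opt}(Q,Y)\big).\tag{2}$$

*For every $Y\in\mathcal Y$, some optimal $(Q,Y)$-packing is simple. For some $Y$ attaining the minimum, some optimal $(Q+p,Y)$-packing is simple.*

*Proof:* Let $\mu=c(F)$, and let $\Delta$ be the left side of (2). Fix a sufficiently large $M$. Define the cost of a packing to be its weight, with these adjustments:

- add $M$ for each uncovered port of $Q$ and each tip outside $Z$;
- add $\pi_v$ for each tip $v\in Z$;
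- subtract $\Delta$ if $p$ is covered.

Up to a constant, this is an objective as in Corollary III.7. Initially let $\pi\equiv M$. The minimum cost is $\mu$. It is attained by $F$, and also by a packing that covers $p$.

Start with $N=F$ and process the vertices $v\in Z$ in any order. Lower $\pi_v$ to the least non-negative value at which $N$ remains a minimizer. If this value is positive, apply Corollary III.7 just below it. We obtain another minimizer, within distance two of $N$, with a tip at $v$. Since $v$ is a hub of $N$, the signatures agree everywhere else. Replace $N$ by this minimizer.

The minimum stays $\mu$ throughout. The final packing $N^\circ$ has the same ports as $F$ and no hubs outside $Z$. Its tips are exactly the $v$ with $\pi_v>0$. Hence $c(N^\circ)=\mu-\pi(Z)$.

We claim that $\pi$ does not depend on the order. Let $h_v$ be the value obtained when $v$ is processed first. Since the minimum stays $\mu$, we have $\pi_v\ge h_v$. A packing within distance two of $F$ has at most one tip in $Z$. By Corollary III.7, $F$ is therefore still a minimizer when all the penalties $h_v$ are used together. Thus $c(N^\circ)+h(Z)\ge\mu$, which forces $\pi=h$.

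Because the minimum cost is $\mu$, every $Y\subseteq Z$ satisfies

$$\mathrm{opt}(Q,Y)\ge\mu-\pi(Y),\qquad \mathrm{opt}(Q+p,Y)\ge\mu+\Delta-\pi(Y).\tag{3}$$

For $Y=Z$, the first bound is attained by $N^\circ$. For $Y=Z-u$, it is attained by the packing obtained just before the last step when $u$ is processed last. These packings are simple.

Finally, increase the reward for covering $p$ slightly, so that $N^\circ$ ceases to be a minimizer. Corollary III.7 gives a packing $N'$ that covers $p$, has cost $\mu$ before the increase, and satisfies $d(N^\circ,N')\le2$. Apart from $p$, the signatures differ at just one vertex $u$, and by one unit.

Let $Y=Z-u$ if $u$ is a tip of $N^\circ$, and let $Y=Z$ otherwise. Then $N'$ is a simple $(Q+p,Y)$-packing whose tips have total penalty $\pi(Y)$. It attains the second bound in (3), and (2) follows. ■

### B. A Pfaffian for Even Spiders

**Lemma IV.2.** *Let $H$ be a port graph with positive integer weights $c$ of total $C$, and let $Q$ be a set of ports. Suppose certain unordered pairs of distinct colors are declared compatible. In time polynomial in $|H|$, $C$ and $1/\delta$, a randomized algorithm outputs $\lambda\in\mathbb Z\cup\{\infty\}$ with these properties.*

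(i) *If $\lambda<\infty$, there is an edge set of weight at most $\lambda$ in which each $Q_t$ is linked to the ports whose colors are compatible with $t$.*

(ii) *Let $F$ be a $(Q,\emptyset)$-packing in which the ports of each spider can be split into compatible pairs. Then $\lambda\le c(F)$ with probability at least $1-\delta$.*

*Proof:* Let $P$ be the set of ports. By adding an isolated port, assume that $|P|$ is even. Work over a prime field with at least $(C+|P|)/\delta$ elements.

Let $X$ be the symmetric adjacency matrix of $H$ with an indeterminate $x_e$ for each edge. The matrix $\Gamma=\sum_{j\ge0}X^j$ enumerates walks. Let $B$ be a skew-symmetric matrix indexed by colors, with independent indeterminates for compatible pairs and zeros elsewhere. Let $J$ be a skew-symmetric matrix indexed by ports, with independent indeterminates for pairs in $P-Q$ and zeros elsewhere. Define the skew-symmetric matrix

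$$\Lambda_{pq}=B_{\mathrm{color}(p),\mathrm{color}(q)}\,\Gamma_{pq}+J_{pq}\qquad(p,q\in P).$$

Suppose a monomial of $\operatorname{Pf}\Lambda$ has edge support $A$. Set $x_e=0$ outside $A$. The matrix remains nonsingular. Let $P_t$ be the set of ports compatible with $t$. If $Q_t$ were not linked to $P_t$ in $A$, Menger's theorem would give a separator with fewer than $|Q_t|$ vertices. Splitting each walk at its first visit to the separator would give $\operatorname{rank}\Gamma[Q_t,P_t]<|Q_t|$. The rows $Q_t$ of $\Lambda$ arise from this submatrix by scaling columns and appending zero columns, so they would be dependent. Hence $A$ has the linkages in (i).

Next let $F$ be as in (ii). Set $x_e=0$ outside $F$, and set to zero the entries of $J$ that involve covered ports. Then $\Lambda$ is block diagonal. The uncovered ports form a generic block of even order, and each spider $K$ forms another block. The lowest-degree term in the Pfaffian of that block is

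$$\operatorname{Pf}B[\text{colors of }K]\cdot\prod_{e\in K}x_e.$$

It is nonzero because these colors are distinct and have a compatible pairing. Thus $\prod_{e\in F}x_e$ has a nonzero coefficient in $\operatorname{Pf}\Lambda$.

Substitute $x_e=\xi_ez^{c(e)}$, and choose the $\xi_e$ and the indeterminates of $B,J$ at random. Output the order of $\operatorname{Pf}\Lambda$ in $z$ if it is at most $C$, and output $\infty$ otherwise. Property (i) always holds. The coefficient of $z^{c(F)}$ is a nonzero polynomial of degree at most $C+|P|$ in the random values, so (ii) follows from the Schwartz–Zippel lemma [13].

To find the order, compute $\det\Lambda=(\operatorname{Pf}\Lambda)^2$ modulo $z^{2C+1}$ with a division-free determinant algorithm [14]. Only the terms $X^j$ with $j\le2C$ are needed. ■

### C. Guessing One Leg

We will handle the one exceptional hub by guessing one of its legs. This is the only place where the bound $k$ is used.

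Given positive integer weights $c$, number the edges $e_1,e_2,\ldots$ and put $c^*(e_i)=c(e_i)+3^{-i-1}$. Distinct edge multisets with multiplicities at most two have distinct $c^*$-weights. The weight of an edge set changes by less than $1/6$, so a $c^*$-optimal packing is also $c$-optimal.

**Lemma IV.3.** *Suppose $|Q_t|\le k$ for all but at most two colors. In time $|H|^{O(k)}$, times a polynomial in the bit length of $c$, we can list paths from $Q$ to inner vertices such that, for every $Y$, each hub of the $c^*$-optimal $(Q,Y)$-packing has a leg in the list.*

*Proof:* Let $F$ be that packing and $v$ one of its hubs. Every port of the spider at $v$ is in $Q$, since its leg could otherwise be deleted. There are at least three colors at $v$, so we can choose such a port $p\in Q_t$ with $|Q_t|\le k$. For $q\in Q_t$, let $L_q$ be the path in $F$ from $q$ to the hub of its component, or to the other end if there is no hub.

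Form a unit-capacity digraph $D$. Each vertex $x$ becomes an arc $x^-x^+$ of cost zero. Each edge $xy$ becomes arcs $x^+y^-$ and $y^+x^-$ of cost $c^*(xy)$. The paths $L_q$ define a flow $f$. The path $L_p$ runs from $p^-$ to $v^-$, and each other $L_q$ runs from $q^-$ to the plus copy of its last vertex.

Let $O$ consist of $v$ and the vertices of $F$ on none of the $L_q$. Let $D_0$ be $D$ without the arcs $o^-o^+$ for $o\in O$. The residual graph of $f$ in $D_0$ has no negative cycle, since rerouting the $L_q$ along one would improve $F$. Let $\rho$ denote distance from $v^-$ in this residual graph.

We claim that $\rho(o^-)\ge0$ for all $o\in O$. Otherwise, augmenting along a shortest path gives a cheaper system of disjoint paths, one of which ends at $o$ instead of $v$. Use the others to replace the $L_q$ with $q\ne p$, and delete the leg $L_p$. This gives a packing, together with one extra path from $Q_t$ to $o$.

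The extra path can continue inside the component of $o$ to a tip or a port of another color. If that component already has a port of $Q_t$, then $o$ lies on a second leg of a hub, and that port can use a third leg. Proposition II.1 now gives a cheaper $(Q,Y)$-packing, proving the claim.

Along each $L_q$, the distance $\rho$ is non-decreasing. For $q\ne p$, it is infinite at the last node, which has no entering residual arc. For these $q$, keep only the initial segment on which $\rho<0$. If the segment is nonempty, delete the next arc of $L_q$ from $D$. Keep all of $L_p$. Call the resulting flow $f'$ and the resulting digraph $D'$.

Put $\phi=\min\{\rho,0\}$. Every residual arc $xy$ of $f'$ in $D'$ satisfies $\mathrm{cost}(xy)+\phi(x)-\phi(y)\ge0$:

- For a backward arc, $\phi=\rho$ at both ends.
- For a forward arc with $\phi(x)=0$, the inequality is immediate.
- A forward arc with $\phi(x)<0$ is also residual for $f$ in $D_0$, by the claim and the choice of deleted arcs.

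Thus $f'$ is a minimum-cost flow in $D'$ for its supplies and demands. By the choice of $c^*$, every optimal integral flow uses the same edges of $H$. The component of $p$ in this edge set is $L_p$.

The flow problem is determined by $p$, $v$, and the choice of one deleted arc, or none, for each $q\in Q_t-p$. Solve all $|H|^{O(k)}$ such problems, and list the component of $p$ whenever it is a path from $p$ to $v$. ■

**Lemma IV.4.** *Under the hypothesis of Lemma IV.3, with $C$ the total weight, we can compute a value $\mathrm{Est}(Q,Y)\ge\mathrm{opt}(Q,Y)$ in time $|H|^{O(k)}(C/\delta)^{O(1)}$. If the $c^*$-optimal $(Q,Y)$-packing is simple, equality holds with probability at least $1-\delta$.*

*Proof:* Multiply the weights by $K=|V(H)|+2$. Attach a port of a new color to each vertex of $Y$ by an edge of weight one. Declare all distinct colors compatible. This is our first instance.

Make a further instance from it for each listed path $L$, running from $p\in Q_t$ to $v\notin Y$. Delete the interior vertices of $L$ and any new ports attached to them. Replace $L$ by an edge $pv$ of the same weight. Attach to $v$, by an edge of weight one, a port of a new color $\star$ that is compatible with every other color except $t$.

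Apply Lemma IV.2 to all these instances, and return the least value of $\lfloor\lambda/K\rfloor$.

Consider an edge set given by Lemma IV.2(i). Paths to the new ports at $Y$ can stop in $Y$. In the instance for $L$, the set contains $pv$, because $p\in Q$. A path ending at $\star$ has a color other than $t$ and passes through $v$, so it can end at $p$ instead. Expanding $pv$ to $L$ preserves disjointness within each color. By Proposition II.1, $\lfloor\lambda/K\rfloor\ge\mathrm{opt}(Q,Y)$.

Now suppose the $c^*$-optimal packing $F$ is simple. If it has a hub $v\notin Y$, use the instance for a listed leg at $v$. Otherwise, use the first instance. Add the new port edge at every inner vertex of odd degree in $F$. All components become spiders with an even number of ports. A spider containing $\star$ has at least four ports, so every spider has a compatible pairing. The total weight is less than $K(c(F)+1)$, and Lemma IV.2(ii) applies. ■

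### D. The Algorithm

Let $H$ and $\{p_1,\ldots,p_R\}$ be the port graph and the required ports from Proposition II.2. Assume $R\ge1$. Put $Q^i=\{p_1,\ldots,p_i\}$ and $m=|E(H)|$. The algorithm is shown in Fig. 1.

> **Algorithm BACKUP**
>
> 1. Put $U=4Rm$. Choose $\eta_e\in\{1,\ldots,U\}$ uniformly and independently for each edge $e$.
> 2. Set $c(e)=2\big((mU+1)w(e)+\eta_e\big)$ and $F\leftarrow\emptyset$.
> 3. For $i=1,\ldots,R$, if $F$ does not cover $p_i$:
>    - Form $\mathcal Y$ from the hubs of $F$, as in Lemma IV.1.
>    - For $c'=c$ and for each $c'=c+\mathbf 1_e$, use the weights $c'$ to compute
>      $$V(c')=c'(F)+\min_{Y\in\mathcal Y}\big(\mathrm{Est}(Q^i,Y)-\mathrm{Est}(Q^{i-1},Y)\big).$$
>    - Set $F\leftarrow\{e:V(c+\mathbf 1_e)>V(c)\}$.
> 4. Return the edges of $G$ that correspond to $F$. If a step was undefined or this set is infeasible, return $E$ instead.

Fig. 1. An exact algorithm for NTB.

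**Theorem IV.5.** *Suppose $r(t)\le k$ for all but at most two terminals, and the weights are integers at most $W$. Algorithm BACKUP runs in time $n^{O(k)}W^{O(1)}$. It always returns a feasible solution, and the solution is optimal with probability at least $1/2$.*

*Proof:* By the isolation lemma [11], whose proof is unaffected by fixed offsets in the weights, each family of $(Q^i,\emptyset)$-packings has a unique $c$-minimizer with probability at least $1-m/U$. So with probability at least $3/4$, all these minimizers $F_i$ are unique. Since $c$ is even, each $F_i$ is then also the unique minimizer for every $c'$ used by the algorithm, and for $(c')^*$.

Suppose $F=F_{i-1}$ at the start of iteration $i$. If $F$ covers $p_i$, then $F=F_i$. Otherwise, apply Lemma IV.1 with weights $(c')^*$. The perturbation changes each optimum by less than $1/6$. By integrality, (2) therefore holds for $c'$ with the same minimizing $Y$.

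By Lemma IV.4, except with probability $\delta$ per call, all the values $\mathrm{Est}(Q^{i-1},Y)$ are exact, as is $\mathrm{Est}(Q^i,Y)$ for this minimizing $Y$. The remaining estimates are upper bounds. Hence $V(c')=c'(F_i)$. This value increases from $c$ to $c+\mathbf 1_e$ exactly when $e\in F_i$, so the iteration recovers $F_i$.

There are polynomially many calls to $\mathrm{Est}$, so an inverse-polynomial $\delta$ makes their total error probability at most $1/4$. The factor $mU+1$ ensures that $F_R$ is optimal for $w$. Finally, the total $c$-weight is $n^{O(1)}W$, which gives the running time. ■

Independent repetitions reduce the failure probability exponentially.

## V. AN APPROXIMATION SCHEME

**Theorem V.1.** *Suppose $r(t)\le k$ for all but at most two terminals. For $0<\epsilon\le1$, a randomized algorithm running in time $n^{O(k)}\mathrm{poly}(1/\epsilon,\log W)$ returns a feasible solution whose weight is at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1/2$.*

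*Proof:* If the edges of weight zero are feasible, return them. Otherwise, try each positive edge weight $w_0$. Delete all heavier edges, and skip $w_0$ if the instance becomes infeasible. Run Algorithm BACKUP with weights

$$w'(e)=\left\lfloor\frac{|E|\,w(e)}{\epsilon w_0}\right\rfloor\le\frac{|E|}{\epsilon}.$$

Return the solution of least $w$-weight. When $w_0$ is the largest weight in an optimal solution, rounding loses at most $\epsilon w_0\le\epsilon\,\mathrm{OPT}$. ■

For fat trees, Theorem V.1 cannot be extended to two levels unless $\mathbf{NP}=\mathbf{RP}$, even when $k=1$, by the hardness result of [1]. It does give a randomized $(1+\epsilon)\ell$-approximation for $\ell$ levels and fixed $k$. As in variation CAA-v3 of [1], solve one terminal backup instance per level, deleting deeper terminals and giving shallower terminals requirement zero. Each instance has optimum at most $\mathrm{OPT}$, and the union of the $\ell$ solutions gives every terminal its required arms.
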